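# On the Stability of Iterative Learning Control under Large Modeling Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) is credited with keeping a system stable when its model is poor, yet existing performance bounds require the model to be close to the system. We ask what decides stability once closeness is dropped. We study the controller that ILC produces at convergence on Linear Quadratic Regulator (LQR) problems whose modeling errors are random and independent across time steps.

If the system and the model are statistically exchangeable, we show that this controller is exponentially stable for errors of any size. With high probability its cost is within a horizon-independent factor of the optimum. For Gaussian systems with many states and few inputs, we show that exchangeability marks the exact boundary. When the system and the model have scales $\sigma,\hat\sigma>1$, the state grows at the asymptotic rate $\frac12\log(\sigma/\hat\sigma)$, however accurate the model is. The proofs rest on a reciprocity between system and model in the nonsymmetric Riccati recursion of ILC.

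## 1 Introduction

ILC improves a control sequence by running it on the true system and correcting it with an approximate model (Arimoto et al., 1984). For finite horizon LQR, Vemula et al. (2022) showed that the resulting controller is given by a nonsymmetric Riccati recursion that mixes the true and modeled dynamics. They argued that it keeps the system stable under large errors, where optimal control with the misspecified model (MM) fails. Their bounds are perturbative, and apply while the ILC gains stay near the optimal ones.

Other analyses also restrict the mismatch. Liao-McPherson et al. (2022) require a mixed Hessian, formed from the system and the model, to be positive definite. Balta et al. (2022) assume a bounded multiplicative error. Agarwal et al. (2021) treat the mismatch as a disturbance and bound planning regret. To our knowledge, the recursion has not been studied outside the perturbative regime. There its solution can be indefinite and its inverses nearly singular, so the contraction theory of symmetric random Riccati equations (Bougerol, 1993) does not apply.

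We start from a simple question: *what happens to this recursion when the system and the model trade places?*

Our first contribution is a reciprocity theorem. Under random errors, the product of the norms of the two closed loop transition matrices decays exponentially. So if the system and the model are exchangeable, both closed loops are stable. This needs no smallness of the error, no stationarity, and no sign condition on the input matrices. With the same errors, MM can be exponentially unstable.

The second contribution is a matching converse. For a Gaussian family we find the closed loop growth rate up to an error that vanishes with the dimension. Adding arbitrarily small noise to the system can destabilize ILC, while adding the same noise to the model cannot.

Several tools come from earlier work.

- Gaps between Lyapunov exponents are classical for i.i.d. matrix products (Goldsheid and Margulis, 1989). Atnip et al. (2023) and Bednarski et al. (2025) prove them for non-stationary products with noise in every entry. Our transfer matrices have degenerate noise, so we prove the estimate we need, using the fluctuation idea of Schenker (2009).
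- The rescaling behind the rate $\frac12\log(\sigma/\hat\sigma)$ is the imaginary gauge transformation of Hatano and Nelson (1996). The stable case parallels localization in unbiased non-Hermitian chains (Amir et al., 2016).

Like the bounds of Vemula et al., our results concern the fixed point of ILC. We do not prove that a given step size rule reaches it (see Section 5).

## 2 Problem Setup

The true system is $x_{t+1}=A_tx_t+B_tu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The cost over a horizon $H$ is
$$V(x_0)=\sum_{t=0}^{H-1}\big(x_t^TQx_t+u_t^TRu_t\big)+x_H^TQ_fx_H,$$
and $V^\star(x_0)$ is its minimum. The approximate model is $(\hat A_t,\hat B_t)$. We write
$$\omega_t=(A_t,B_t,\hat A_t,\hat B_t),\qquad \tilde\omega_t=(\hat A_t,\hat B_t,A_t,B_t),\qquad S_t=B_tR^{-1}\hat B_t^T .$$
A tilde on any quantity means that it is computed from $\tilde\omega$. The tuples $\omega_t$ are drawn once and stay fixed across rollouts. Matrix norms are spectral norms, and $s_1\ge s_2\ge\cdots$ denote singular values.

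### 2.1 Optimal Control using Misspecified Model

MM solves the LQR problem for the model and applies the resulting gains to the true system. We only use the fact that its input $u_t$ is a function of the model and of $x_0,\dots,x_t$.

### 2.2 Iterative Learning Control

Each ILC iteration rolls out the current inputs on the true system. It then computes a correction by solving the model's LQR problem around the observed trajectory. The correction vanishes exactly when
$$Ru_t+\hat B_t^T\lambda_{t+1}=0,\qquad \lambda_t=Qx_t+\hat A_t^T\lambda_{t+1},\qquad \lambda_H=Q_fx_H. \tag{1}$$
The recursion of Vemula et al. is
$$P_H=Q_f,\qquad M_t=(I+S_tP_{t+1})^{-1}A_t,\qquad P_t=Q+\hat A_t^TP_{t+1}M_t. \tag{2}$$
When the inverses exist, backward induction shows that (1) has the unique solution
$$\lambda_t=P_tx_t,\qquad x_{t+1}=M_tx_t,\qquad u_t=-R^{-1}\hat B_t^TP_{t+1}x_{t+1}. \tag{3}$$
We call its cost $V^{\mathsf{ILC}}(x_0)$. The closed loop transition matrix is $\Phi_{r,t}=M_{t-1}\cdots M_r$.

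### 2.3 Assumptions

**Assumption 1.** $Q$, $Q_f$ and $R$ are positive definite.

The second assumption says that the errors are random and that the inputs have some effect.

**Assumption 2.** The tuples $\omega_t$ are independent, and there are $\kappa,\Gamma>0$ such that for every $t$:

1. Given $(B_t,\hat B_t)$, the pair $(A_t,\hat A_t)$ has a density bounded by $\Gamma$.
2. Each of $\|\omega_t\|$, $\|S_t\|^{-1}$, $|\det(I+S_tQ)|^{-1}$ and $|\det(I+S_tQ_f)|^{-1}$ has $\kappa$-th moment at most $\Gamma$.

The laws may vary with $t$. For example, $A_t$ and $\hat A_t$ may be independent Gaussian perturbations, of any fixed positive variance, of an arbitrary bounded nominal sequence. The input matrices may be perturbed in the same way, by Lemma 5. They may also be known exactly, with $B_t=\hat B_t$ of norm bounded above and away from zero. A single input is enough.

The last assumption replaces closeness.

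**Assumption 3.** For every $t$, the tuples $\omega_t$ and $\tilde\omega_t$ have the same law.

## 3 Main Results

In Theorems 1 and 2, the positive constants $p,c,C,\varepsilon_0$ depend only on $n,d,Q,Q_f,R,\kappa,\Gamma$. In particular, they do not depend on the horizon. The first theorem (proof in Appendix C) needs no relation between the system and the model.

**Theorem 1.** *Under Assumptions 1 and 2, the recursion (2) is almost surely well defined, and for all $0\le r<t\le H$,*
$$\mathbb E\big(\|\Phi_{r,t}\|\,\|\tilde\Phi_{r,t}\|\big)^p\le Ce^{-c(t-r)}.$$

So if ILC destabilizes one system when the other is its model, it stabilizes the second when the first is its model.

The theorem is also a perturbation bound. From (2) we get $\tilde P_t=P_t^T$, and the derivative of the map $P_t\mapsto P_r$ is $X\mapsto\tilde\Phi_{r,t}^TX\Phi_{r,t}$. The sensitivity of the ILC recursion therefore decays exponentially, even when the closed loop is unstable.

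**Results for Iterative Learning Control.** With exchangeability, each factor decays on its own (proof in Appendix C).

**Theorem 2.** *Under Assumptions 1–3, for all $0\le r<t\le H$ and $z>0$,*
$$\mathbb E\|\Phi_{r,t}\|^p\le Ce^{-c(t-r)},\qquad \mathbb P\left(\sup_{x_0\ne0}\frac{V^{\mathsf{ILC}}(x_0)}{V^\star(x_0)}>z\right)\le Cz^{-p}.$$
*In place of Assumption 3, it suffices that the laws of $\omega_t$ and $\tilde\omega_t$ are within total variation distance $\varepsilon_0$ for every $t$.*

**Results for Optimal Control with Misspecified Model.** MM has no such guarantee. The next statement (proof in Appendix D) is a form of the known uncertainty threshold principle (Athans et al., 1977; Ranade and Sahai, 2019), included for comparison.

**Proposition 3.** *Let $A_t=\bar A_t+E_t$ with $\bar A_t$ deterministic. Suppose the entries of all the $E_t$ are i.i.d. $N(0,\epsilon^2/n)$, independent of the model and of the $B_t$. If each $u_t$ is a function of the model and of $x_0,\dots,x_t$, then for $x_0\neq0$,*
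$$\mathbb P\big(\|x_H\|\ge(\epsilon/2)^H\|x_0\|\big)\to1\qquad\text{as }H\to\infty.$$

**The Stability Threshold.** Our final result (proof in Appendix E) shows what happens without exchangeability.

**Theorem 4.** *Let $n\ge2$, $Q=Q_f=I$ and $R=I$, and let the $\omega_t$ be i.i.d. with the following law.*

- *$B_t=\hat B_t$ has i.i.d. $N(0,1/n)$ entries.*
- *Independently, the pairs $((A_t)_{ij},(\hat A_t)_{ij})$ are i.i.d. centered Gaussian, with variances $\sigma^2/n$ and $\hat\sigma^2/n$ for some $\sigma,\hat\sigma>0$, and any correlation in $(-1,1)$.*

*Let $x_H$ be the final state of ILC with horizon $H$. There is a number $\beta$ such that, for each $x_0\ne0$, we have $H^{-1}\log\|x_H\|\to\beta$ almost surely, and*
$$\beta<\tfrac12\log(\sigma/\hat\sigma).$$
*If $\zeta:=\sqrt{\max(1,\sigma\hat\sigma)\,d\log(n)/n}\le\frac14$, then also, with an absolute constant $C_0$,*
$$\beta\ge\min\big\{\tfrac12\log(\sigma/\hat\sigma),\ \log\sigma\big\}-C_0\zeta .$$

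Fix $\sigma>1$ and $\hat\sigma>0$, and let $n\to\infty$ with $d\log n=o(n)$. The system is then open loop unstable. For all large $n$, **ILC stabilizes it if and only if $\hat\sigma\ge\sigma$**. The correlation, which measures how much the model knows about the system, plays no role.

## 4 Interpreting the Bounds

**Large Modeling Errors.** Let $A_t=\bar A_t+E_t$ and $\hat A_t=\bar A_t+\hat E_t$, where $\bar A_t$ is bounded and the two errors are independent with $N(0,\epsilon^2/n)$ entries. Let $B_t=\hat B_t$ be a fixed nonzero matrix. For $\epsilon>2$, the cost of MM grows exponentially with $H$. For every $\epsilon>0$, the cost of ILC stays bounded in probability. This separates the actual costs of the two methods, where Vemula et al. compare upper bounds.

**Small Modeling Errors.** Let $X_t$ and $E_t$ be independent, with $N(0,4/n)$ and $N(0,\epsilon^2/n)$ entries. Take the other data from Theorem 4, with $d$ fixed.

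- If the system is $X_t$ and the model is $X_t+E_t$, then ILC is stable for every $n\ge 2$.
- If the system is $X_t+E_t$ and the model is $X_t$, then $\beta\to\frac14\log(1+\epsilon^2/4)>0$ as $n\to\infty$.

The errors in the two cases differ only in sign, and $\epsilon$ can be arbitrarily small. Since $B_t=\hat B_t$, the sign condition of Vemula et al. (their Assumption 3) holds in both. A familiar relative of the second case is the model $\alpha(A_t,B_t)$ with $0<\alpha<1$. Then (2) is the discounted LQR recursion, which can fail to stabilize (Postoyan et al., 2017).

**Sampled Models.** In the second case above, the model is the conditional mean of the system. Adding an independent copy of $E_t$ to it doubles its mean squared error and restores stability. More generally, given any data, a posterior sample is exchangeable with the truth, a fact used in analyses of Thompson sampling (Russo and Van Roy, 2014). Whenever the posterior satisfies Assumption 2, a sampled model gives a stable ILC controller. The mean model need not.

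**Limits of the Guarantee.** Take $n=d=1$, with $B_t,\hat B_t,Q,Q_f,R$ all equal to $1$.

- Fractional moments are unavoidable. For $H=2$ we have $x_1=A_0x_0/(2+A_1\hat A_1/2)$. With independent Gaussian coefficients, this gives $\mathbb E\sqrt{V^{\mathsf{ILC}}}=\infty$.
- Independence across time cannot simply be dropped. Let $(A_t,\hat A_t)$ be constant in time, equal to $(3,0)$ or $(0,3)$ with equal probability. In the first case $M_t=3/2$, and this instability survives small perturbations.

## 5 Discussion

In the Gaussian family, the stability of the ILC controller is decided by whether the model is as variable as the system. For general laws, exchangeability is sufficient at every error size.

Reaching the fixed point is a separate matter, and with large errors the usual ILC iteration may diverge. In exact arithmetic, $n+1$ rollouts find the fixed point by shooting. Choose $\lambda_0$, and run
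$$\lambda_{t+1}=\hat A_t^{-T}(\lambda_t-Qx_t),\qquad u_t=-R^{-1}\hat B_t^T\lambda_{t+1}$$
on the true system. The residual $\lambda_H-Q_fx_H$ is affine in $\lambda_0$ and has the unique zero $P_0x_0$. Shooting is badly conditioned, and a well conditioned method in this regime remains to be found.

The constants in Theorems 1 and 2 are not explicit. Drogin (2026) proves Lyapunov gaps of at least $c/n$ for a symmetric block Anderson model with blocks of size $n$. It would be interesting to know whether exchangeable ILC decays at least this fast. Errors with finite correlation time and nonlinear systems also remain open.

## References

- N. Agarwal, E. Hazan, A. Majumdar, K. Singh. A regret minimization approach to iterative learning control. *ICML*, 2021.
- A. Amir, N. Hatano, D. Nelson. Non-Hermitian localization in biological networks. *Phys. Rev. E* 93, 2016.
- S. Arimoto, S. Kawamura, F. Miyazaki. Bettering operation of robots by learning. *J. Robotic Systems* 1, 1984.
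- M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control* 22, 1977.
- J. Atnip, G. Froyland, C. González-Tokman, A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181, 2023.
- E. Balta, A. Iannelli, R. Smith, J. Lygeros. Regret analysis of online gradient descent-based iterative learning control with model mismatch. arXiv:2204.04722, 2022.
- S. Bednarski, J. DeWitt, A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058, 2025.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31, 1993.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.
- R. Drogin. Quantitative Furstenberg theory for large random matrices. arXiv:2608.22543, 2026.
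- H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.
- I. Goldsheid, G. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys* 44, 1989.
- N. Hatano, D. Nelson. Localization transitions in non-Hermitian quantum mechanics. *Phys. Rev. Lett.* 77, 1996.
- D. Liao-McPherson, E. Balta, A. Rupenyan, J. Lygeros. On robustness in optimization-based constrained iterative learning control. arXiv:2203.05291, 2022.
- B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 1973.
- C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
- R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Trans. Automat. Control* 62, 2017.
- G. Ranade, A. Sahai. Control capacity. *IEEE Trans. Inform. Theory* 65, 2019.
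- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39, 2014.
- J. Schenker. Eigenvector localization for random band matrices with power law band width. *Comm. Math. Phys.* 290, 2009.
- A. Vemula, W. Sun, M. Likhachev, J. A. Bagnell. On the effectiveness of iterative learning control. *L4DC*, 2022. arXiv:2111.09434.

## Appendix A: General Results

Assumptions 1 and 2 hold throughout Appendices A–C. The constants $c,C$ may change from line to line and have the dependence stated in Section 3. Let $\mathcal F_t$ be the $\sigma$-field generated by $\omega_t,\dots,\omega_{H-1}$.

We use two definitions.

- A random variable $Z\ge0$ is *tame* if $\mathbb EZ^c\le C$, or equivalently if it has a polynomial tail bound. It is *tame given* $\mathcal F$ if $\mathbb E[Z^c\mid\mathcal F]\le C$ almost surely. By Hölder's inequality, sums and products of boundedly many tame variables are tame.
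- A random vector $X$ is *spread* if $\|X\|$ is tame and $\mathbb P(X\in\mathcal E)\le C\operatorname{Leb}(\mathcal E)^c$ for all Borel sets $\mathcal E$.

For a polynomial $f$, let $\|f\|$ be the largest modulus of its coefficients.

**Lemma 5.** *Let $X\in\mathbb R^N$ have tame norm, and suppose $\mathbb P(X\in\mathcal E\mid\mathcal G)\le C\operatorname{Leb}(\mathcal E)^c$ for all Borel $\mathcal E$. Let $f$ be a nonzero $\mathcal G$-measurable polynomial of degree at most $q$. Then $\|f\|/|f(X)|$ is tame, with constants that also depend on $N$ and $q$.*

*Proof.* The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_K|f|\le\big(4N\operatorname{Leb}(K)/\operatorname{Leb}(\mathcal E)\big)^q\sup_{\mathcal E}|f|$$
for a measurable subset $\mathcal E$ of a convex body $K$. On a centered ball of radius $\rho\ge1$ we have $\sup|f|\ge c\|f\|$. So the part of this ball where $|f|\le\eta\|f\|$ has measure at most $C\rho^N\eta^{1/q}$. Hence
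$$\mathbb P\big(|f(X)|\le\eta\|f\|\big)\le C\rho^{-c}+C(\rho^N\eta^{1/q})^c.$$
For $\eta\le 1$, take $\rho=\eta^{-1/(2Nq)}$. ∎

Define the transfer matrices
$$g_t=\begin{pmatrix}I&0\\Q&I\end{pmatrix}\begin{pmatrix}A_t^{-1}&0\\0&\hat A_t^T\end{pmatrix}\begin{pmatrix}I&S_t\\0&I\end{pmatrix},\qquad g_{r,t}=g_r\cdots g_{t-1}.$$

**Lemma 6.** *The recursion (2) is almost surely well defined. The variables $\|A_t^{-1}\|$, $\|g_t^{\pm1}\|$ and $|\det(I+S_tP_{t+1})|^{-1}$ are tame.*

*Proof.* Lemma 5 applied to $\det A_t$ and $\det\hat A_t$, together with Cramer's rule, handles $A_t^{-1}$ and $g_t^{\pm1}$.

For the determinant we go backward in time. The case $t=H-1$ is assumed. For $t<H-1$, write $P_{t+1}=Q+\hat A_{t+1}^TXA_{t+1}$ with $X=P_{t+2}(I+S_{t+1}P_{t+2})^{-1}$. Condition on everything except $(A_{t+1},\hat A_{t+1})$. Then $\det(I+S_tP_{t+1})$ is a polynomial in this pair, of degree at most $2n$, with constant term $\det(I+S_tQ)$. Lemma 5 and Assumption 2 give the claim, with constants that do not depend on $X$. ∎

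Direct multiplication gives $g_t\binom{I}{P_{t+1}}=\binom{I}{P_t}M_t^{-1}$, and so
$$g_{r,t}\begin{pmatrix}I\\P_t\end{pmatrix}=\begin{pmatrix}I\\P_r\end{pmatrix}\Phi_{r,t}^{-1}. \tag{4}$$

Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The map $g\mapsto\Omega g^{-T}\Omega^{-1}$ is a group homomorphism. Checking the three factors, and using $\tilde S_t=S_t^T$, shows that it sends $g_t$ to $\tilde g_t$. This gives the reciprocity identity
$$s_n(\tilde g_{r,t})=1/s_{n+1}(g_{r,t}). \tag{5}$$
The sequence $\tilde\omega$ also satisfies Assumption 2, so every lemma applies to it.

## Appendix B: Helpful Lemmas

A single transfer matrix has no density. The next lemma shows that a bounded number of them together do. Put $m=2n^2+1$.

**Lemma 7.** *The matrix $g_{t,t+m}$ is spread.*

*Proof.* Label the steps $1,\dots,m$. Write the product as $\Psi_S(a)$, where $S=(S_1,\dots,S_m)$ and $a\in\mathbb R^N$ lists the entries of all the $A_i$ and $\hat A_i$.

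*Step 1: if every $S_i\ne0$ and every $I+S_iQ$ is invertible, then $D\Psi_S$ has rank $4n^2$ at some point.* Let $\mathcal L\subset GL_{2n}(\mathbb C)$ be the block diagonal subgroup, and put
$$b_i=\begin{pmatrix}I&S_i\\0&I\end{pmatrix}\begin{pmatrix}I&0\\Q&I\end{pmatrix}.$$
Let $\mathcal Z_j$ be the Zariski closure of $\mathcal Lb_1\mathcal L\cdots b_{j-1}\mathcal L$ in $GL_{2n}(\mathbb C)$. It is irreducible, and it satisfies $\mathcal Z_j\mathcal L=\mathcal Z_j$ and $\mathcal Z_jb_j\subset\mathcal Z_{j+1}$.

Suppose $\dim\mathcal Z_{j+1}=\dim\mathcal Z_j$. Then $\mathcal Z_jb_j=\mathcal Z_{j+1}$. So the closed group $\{h:\mathcal Z_jh=\mathcal Z_j\}$ contains both $\mathcal L$ and $b_j\mathcal Lb_j^{-1}$. Its Lie algebra contains all block diagonal matrices, and also
$$b_j\begin{pmatrix}I&0\\0&0\end{pmatrix}b_j^{-1}=\begin{pmatrix}I+S_jQ&-(I+S_jQ)S_j\\Q&-QS_j\end{pmatrix}.$$
Both off-diagonal blocks are nonzero. The Lie algebra is invariant under conjugation by $\mathcal L$. Conjugating by $\operatorname{diag}(zI,I)$ and taking linear combinations isolates each off-diagonal block. The $\mathcal L$-conjugates of a nonzero block span all blocks in that position. The group is therefore $GL_{2n}(\mathbb C)$, and so is $\mathcal Z_j$.

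Thus the dimension starts at $2n^2$ and increases strictly until it is full, which gives $\mathcal Z_m=GL_{2n}(\mathbb C)$. So the rational map $\Psi_S$ is dominant, and some maximal minor of its Jacobian is not identically zero.

*Step 2: this minor is rarely small.* Each maximal minor has the form $f_\nu(a;S)/\prod_i(\det A_i)^{8n^2}$, with $f_\nu$ a polynomial in $(a,S)$. Consider the compact set of those $S$ for which every $\|S_i\|$, $\|S_i\|^{-1}$ and $|\det(I+S_iQ)|^{-1}$ is at most $\rho$. By Step 1, the minimum of $\max_\nu\|f_\nu(\cdot\,;S)\|$ over this set is positive.

The reciprocal of this minimum is a semialgebraic function of $\rho$. Such functions grow at most polynomially (Bochnak et al., 1998, §2.6). Choose the maximizing index $\nu=\nu(S)$, and let $\Delta$ be the corresponding minor. By Assumption 2, $1/\|f_\nu(\cdot\,;S)\|$ is tame. Given $S$, the density of $a$ is at most $\Gamma^m$, so Lemma 5 shows that $1/|\Delta|$ is tame.

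*Step 3: change of variables.* Fix $S$ and the coordinates of $a$ outside the index set $\nu$. By Bézout's theorem, each matrix has at most $C$ preimages with $\Delta\ne0$. The area formula and Fubini's theorem give, for $\rho\ge1$,
$$\operatorname{Leb}\{a:\|a\|\le\rho,\ |\Delta|\ge1/\rho,\ \Psi_S(a)\in\mathcal E\}\le C\rho^{N+1}\operatorname{Leb}(\mathcal E).$$
Hence $\mathbb P(\Psi_S(a)\in\mathcal E)\le C\rho^{-c}+C\rho^{N+1}\operatorname{Leb}(\mathcal E)$, and we optimize over $\rho$. The norm of the product is tame by Lemma 6. ∎

The matrix $\Phi_{r,t}$ depends on the whole future through $P_t$. The next lemma compares it with $g_{r,t}$, which does not.

**Lemma 8.** *The variables $\|P_t\|$ and $\|M_t^{\pm1}\|$ are tame. For $r<t\le H-m$ and $i\le n$, the ratio $s_i(\Phi_{r,t}^{-1})/s_i(g_{r,t})$ and its reciprocal are tame given $\mathcal F_{t+m}$, with constants independent of $t-r$.*

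*Proof.* Write $\binom I{P_t}=O_tT_t$, where $T_t=(I+P_t^TP_t)^{1/2}\succeq I$ and $O_t$ has orthonormal columns. Let $t\le H-m$. Let $W$ be a $2n\times n$ matrix with orthonormal columns, independent of $\mathcal F_t$, and put $h=g_{t,t+m}$. By (4), $hO_{t+m}=O_tX$ for some $X$ with $\|X\|\le\|h\|$. Therefore
$$|\det W^TO_t|\ge|\det(W^ThO_{t+m})|\,\|h\|^{-n}.$$

Given $W$ and $\mathcal F_{t+m}$, the matrix $h$ is spread. The polynomial $h\mapsto\det(W^ThO_{t+m})$ equals $1$ at $WO_{t+m}^T$, so its coefficient norm is at least $c$. By Lemma 5,
$$|\det W^TO_t|^{-1}\ \text{ is tame given }\mathcal F_{t+m}. \tag{6}$$
For $W=\binom I0$ we have $W^TO_t=T_t^{-1}$. Since $\|P_t\|\le\|T_t\|\le\det T_t$, both norms are tame given $\mathcal F_{t+m}$. For the last $m$ times, $\|P_t\|$ is tame by (2), Lemma 6 and Cramer's rule. The same facts then show that every $\|M_t^{\pm1}\|$ is tame.

Now let $W$ hold the top $n$ right singular vectors of $g=g_{r,t}$. It is independent of $\mathcal F_t$, and
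$$s_i(g)\,|\det W^TO_t|\le s_i(g)\,s_n(W^TO_t)\le s_i(gO_t)\le s_i(g).$$
By (4), $gO_t=O_rT_r\Phi_{r,t}^{-1}T_t^{-1}$. Hence
$$\frac{|\det W^TO_t|}{\|T_r\|}\le\frac{s_i(\Phi_{r,t}^{-1})}{s_i(g)}\le\|T_t\|.$$
The claim follows from (6), because $\mathcal F_{t+m}\subset\mathcal F_{r+m}$. ∎

The last lemma opens a gap between the two middle singular values. It uses the fact that a nonnegative variable with large fluctuations has a large mean.

**Lemma 9.** *For $g=g_{r,r+km}$ we have $\mathbb E\log\big(s_n(g)/s_{n+1}(g)\big)\ge c\sqrt k-C$.*

*Proof.* Write $g=h_k\cdots h_1$, where the $h_j$ are independent blocks of $m$ factors. Let $U_0$ be an independent Haar orthogonal matrix. Take successive QR decompositions $h_jU_{j-1}=U_jN_j$, with $N_j$ upper triangular with positive diagonal. Put
$$y_j=\log\frac{(N_j)_{n,n}}{(N_j)_{n+1,n+1}}.$$
These variables are integrable by Lemma 6.

Let $v_i$ be the volume spanned by the first $i$ columns of $gU_0=U_kN_k\cdots N_1$. Then $\sum_jy_j=\log\big(v_n^2/(v_{n-1}v_{n+1})\big)$. Given $g$, the ratio $v_i/(s_1(g)\cdots s_i(g))$ is at most $1$, and at least the modulus of the leading $i\times i$ minor of a Haar orthogonal matrix. The logarithm of that minor is integrable, so
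$$\mathbb E\Big|\sum_jy_j-\log\frac{s_n(g)}{s_{n+1}(g)}\Big|\le C. \tag{7}$$

Given all the $U_j$, the variables $y_j$ are independent, and the law of $y_j$ depends only on $(U_{j-1},U_j)$. Let $\bar y_j(U_{j-1},U_j)$ be its mean. We claim that $\mathbb E|y_j-\bar y_j|\ge c$.

Fix $U_{j-1}$. The matrix $X=h_jU_{j-1}$ is spread by Lemma 7. Choose $\rho$ so that $\|X^{\pm1}\|\le\rho$ with probability at least $3/4$. QR coordinates are smooth on this compact set. With all other coordinates fixed, the condition $|y_j-\bar y_j|\le\eta$ confines $(N_j)_{n,n}$ to an interval of length $O(\eta)$. The corresponding set of $X$ therefore has Lebesgue measure $O(\eta)$. For a small constant $\eta$ it has probability at most $1/4$, which proves the claim.

Let $y'_j$ be conditionally independent copies of the $y_j$, given all the $U_j$. The differences $y_j-y_j'$ are conditionally independent and symmetric. The Khintchine, Cauchy–Schwarz and Jensen inequalities give
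$$2\,\mathbb E\Big|\sum_jy_j\Big|\ge\mathbb E\Big|\sum_j(y_j-y'_j)\Big|\ge\frac c{\sqrt k}\sum_j\mathbb E|y_j-y'_j|\ge\frac c{\sqrt k}\sum_j\mathbb E|y_j-\bar y_j|\ge c\sqrt k .$$
Since $\log(s_n/s_{n+1})\ge0$, the lemma follows from (7). ∎

## Appendix C: Iterative Learning Control Results

We prove the transition bounds of Theorems 1 and 2 together. Define $X_{r,t}$ and $Y_{r,t}$ as follows.

| | $X_{r,t}$ | $Y_{r,t}$ |
|---|---|---|
| Theorem 1 | $\lVert\Phi_{r,t}\rVert\,\lVert\tilde\Phi_{r,t}\rVert$ | $s_{n+1}(g_{r,t})/s_n(g_{r,t})$ |
| Theorem 2 | $\lVert\Phi_{r,t}\rVert$ | $1/s_n(g_{r,t})$ |

In both cases $X$ is submultiplicative over adjacent intervals, and $Y_{r,t}$ depends only on $\omega_r,\dots,\omega_{t-1}$. Put $Z_{r,t}=X_{r,t}/Y_{r,t}$, which is $\mathcal F_r$-measurable. Lemma 8 with $i=n$, identity (5) and Jensen's inequality give a constant $C_1\ge0$ such that
$$\mathbb E[Z_{r,t}^{\,q}\mid\mathcal F_{t+m}]\le e^{C_1q}\qquad(r<t\le H-m,\ \ 0<q\le c). \tag{8}$$
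The constant $C_1$ does not depend on $t-r$.

**One block.** By Lemma 9, fix a multiple $\ell$ of $m$ such that $\mathbb E\log(s_n(g)/s_{n+1}(g))\ge2C_1+6$ for every block $g=g_{r,r+\ell}$. We claim that
$$\mathbb E\log Y_{r,r+\ell}\le-C_1-2. \tag{9}$$
For Theorem 1 this is immediate. For Theorem 2, identity (5) gives
$$2\,\mathbb E\log s_n(g)=\mathbb E\log\frac{s_n(g)}{s_{n+1}(g)}+\big(\mathbb E\log s_n(g)-\mathbb E\log s_n(\tilde g)\big).$$
The last bracket vanishes under Assumption 3. Under the total variation hypothesis, a coupling and the Cauchy–Schwarz inequality bound its modulus by $C_\ell\sqrt{\ell\varepsilon_0}$. This is at most $2$ for small $\varepsilon_0$, which proves (9).

With $\ell$ fixed, $Y_{r,r+\ell}^{\pm1}$ is tame. From $e^x\le1+x+x^2e^{|x|}$ and (9), every sufficiently small $q>0$ satisfies
$$\mathbb E\,Y_{r,r+\ell}^{\,q}\le e^{-(C_1+1)q}. \tag{10}$$

**Many blocks.** Split $[r,t)$ into $k\ge 0$ consecutive blocks of length $\ell$ that end by time $H-m$, followed by fewer than $\ell+m$ steps. Indexing $Y$ and $Z$ by block,
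$$X_{r,t}\le X_{\rm rest}\cdot\prod_jY_j\cdot\prod_{j\text{ odd}}Z_j\cdot\prod_{j\text{ even}}Z_j .$$
The factor $X_{\rm rest}$ is tame by Lemma 8, and the $Y_j$ are independent. If block $j$ ends at $t_j$, then $Z_{j+2},Z_{j+4},\dots$ are $\mathcal F_{t_j+m}$-measurable. So (8) can be applied successively within each parity class, starting from the earliest block. For small $q$, Hölder's inequality with four factors and (10) give
$$\mathbb E\,X_{r,t}^{q/4}\le\big(C\,e^{-(C_1+1)qk}\,e^{C_1qk}\big)^{1/4}\le Ce^{-c(t-r)}.$$
Together with Lemma 6, this proves Theorem 1 and the first bound of Theorem 2.

**The cost.** By (3) and Lemma 8, there are tame variables $K_t$, not depending on $x_0$, such that
$$V^{\mathsf{ILC}}(x_0)\le\|x_0\|^2\sum_{t=0}^HK_t\|\Phi_{0,t}\|^2 .$$
For small $p$, the $p$-th moment of this sum is at most
$$\sum_t(\mathbb EK_t^{2p})^{1/2}(\mathbb E\|\Phi_{0,t}\|^{4p})^{1/2}\le C.$$
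Since $V^\star(x_0)\ge x_0^TQx_0$, Markov's inequality completes the proof of Theorem 2. ∎

## Appendix D: Optimal Control with Misspecified Model Results

We prove Proposition 3. Condition on the model, on all the $B_t$, and on $E_0,\dots,E_{t-1}$. Then $x_{t+1}$ is Gaussian with covariance $\epsilon^2\|x_t\|^2I/n$.

A noncentral chi-square variable stochastically dominates the central one. So $\log(\|x_H\|/\|x_0\|)$ stochastically dominates a sum of $H$ independent copies of $\log\epsilon+\frac12\log(\chi_n^2/n)$. By concavity of the logarithm,
$$\mathbb E\log(\chi_n^2/n)\ge\mathbb E\log\chi_1^2=-1.270\ldots>-2\log2.$$
The law of large numbers finishes the proof. ∎

## Appendix E: The Stability Threshold

We prove Theorem 4. Assumption 2 holds, because the correlation is not $\pm1$ and $S_t=B_tB_t^T\succeq0$.

### E.1 Reduction to Equal Scales

Multiply every $A_t$ by a constant $\alpha>0$ and every $\hat A_t$ by $1/\alpha$. In (2), this leaves $P_t$ unchanged and multiplies $M_t$ by $\alpha$. We may therefore give both matrices the scale $\tau=\sqrt{\sigma\hat\sigma}$, and add $\frac12\log(\sigma/\hat\sigma)$ to the resulting growth rate. Assumption 3 now holds.

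Put $\bar\tau=\max(1,\tau)$. It remains to show that the growth rate at equal scales is $-\gamma$, where $\gamma>0$ and, if $\zeta\le\frac14$,
$$\gamma\le\log(\bar\tau/\tau)+C_0\zeta. \tag{11}$$

Apply the theorem of Furstenberg and Kesten (1960) to exterior powers. It gives constants $\mu_1\ge\dots\ge\mu_{2n}$ such that
$$H^{-1}\log\|\wedge^kg_{0,H}\|\to\Lambda_k:=\mu_1+\dots+\mu_k,$$
almost surely and in expectation. By Lemmas 6 and 8, the ratios $s_i(\Phi_{0,H}^{-1})/s_i(g_{0,H})$ for $i\le n$, and their reciprocals, are tame uniformly in $H$. The Borel–Cantelli lemma then gives, almost surely,
$$H^{-1}\log\|\Phi_{0,H}\|\to-\mu_n,\qquad H^{-1}\log|\det\Phi_{0,H}^{-1}|\to\Lambda_n. \tag{12}$$
Set $\gamma=\mu_n$. Theorem 2 gives $\gamma>0$.

Right multiplication of $A_0$ and $\hat A_0$ by an orthogonal matrix $U$ preserves their joint law and replaces $\Phi_{0,H}$ by $\Phi_{0,H}U$. So $\|\Phi_{0,H}x_0\|/(\|\Phi_{0,H}\|\|x_0\|)$ stochastically dominates the modulus of one coordinate of a uniform unit vector. Another use of Borel–Cantelli gives $H^{-1}\log\|x_H\|\to-\gamma$.

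Since $\mu_i\ge\gamma$ for $i\le n$,
$$j\gamma\le\Lambda_n-\Lambda_{n-j}\qquad(1\le j\le n). \tag{13}$$
We bound the two terms using
$$L_k=\frac12\sum_{i=1}^k\log\frac{\tau^2(n-i+1)}n,\qquad L_*=\max_{0\le k\le n}L_k,\qquad D=\mathbb E\log|\det A_0|.$$
From here on, $C$ is an absolute constant.

### E.2 Upper Bound on $\Lambda_n$

Let $G$ and $\hat G$ map $(u_0,\dots,u_{H-1})$ to $(x_1,\dots,x_H)$, starting from $x_0=0$, for the system and the model respectively. We first show that
$$\det(I+\hat G^TG)=\prod_t\det(I+S_tP_{t+1}). \tag{14}$$

Block $t$ of $(I+\hat G^TG)u$ is $u_t+B_t^T\lambda_{t+1}$, with $\lambda$ given by the costate recursion in (1). Make the unit triangular change of variables $u_t=-B_t^TP_{t+1}M_tx_t+v_t$. If $v$ is supported at time $r$, then $\lambda_t=P_tx_t$ for $t>r$. So the blocks after $r$ vanish, and block $r$ equals $(I+B_r^TP_{r+1}B_r)v_r$. The transformed matrix is block triangular, and (14) follows from Sylvester's determinant identity.

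By the Cauchy–Binet formula,
$$\det(I+\hat G^TG)=\sum_{|\mathcal I|=|\mathcal J|}\det\hat G_{\mathcal I\mathcal J}\,\det G_{\mathcal I\mathcal J}.$$
This sum has $\binom{(n+d)H}{dH}\le(2en)^{dH}$ terms.

Consider the layered graph whose vertices are the coordinates of the states and inputs, with edges weighted by the entries of $A_t$ and $B_t$. By Lindström's lemma (1973), $\det G_{\mathcal I\mathcal J}$ is a signed sum of the weights of the vertex-disjoint path families from $\mathcal J$ to $\mathcal I$. Distinct families give distinct square-free monomials in independent centered variables. So $\mathbb E(\det G_{\mathcal I\mathcal J})^2$ is the sum, over families, of the product of the edge variances.

Build a family one layer at a time. A path stops exactly when it meets $\mathcal I$, so there is no choice of which paths continue.

- If $k$ paths continue, their possible next vertices contribute at most $n(n-1)\cdots(n-k+1)(\tau^2/n)^k=e^{2L_k}$ in total.
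- Each path entering from an input contributes at most $n\cdot\frac1n=1$.

Thus $\mathbb E(\det G_{\mathcal I\mathcal J})^2\le e^{2HL_*}$, and the same holds for $\hat G$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\det(I+\hat G^TG)|\le(2en)^{dH}e^{2HL_*}.$$
By (2) and (14), $|\det\Phi_{0,H}^{-1}|=|\det(I+\hat G^TG)|/\prod_t|\det A_t|$. Markov's inequality, the law of large numbers and (12) now give
$$\Lambda_n\le2L_*-D+Cd\log n. \tag{15}$$

### E.3 Lower Bound on $\Lambda_{n-j}$

We compare with the uncontrolled system. Write $S_t=\sum_{i=1}^d\xi_{t,i}\theta_{t,i}\theta_{t,i}^T$, where $\theta_{t,i}$ is the direction of column $i$ of $B_t$. The squared lengths $\xi_{t,i}\sim\chi_n^2/n$ are independent of each other and of everything else. Each $\xi_{t,i}$ enters $g_{0,H}$ through a rank one term. So every minor $f(\xi)$ of $g_{0,H}$ is affine in each $\xi_{t,i}$ separately.

By Stirling's bound, the density of $\log\xi_{t,i}$ is at most $\sqrt n$. For real $z$ and $\eta\le\frac12$, the event $|1+z\xi_{t,i}|\le\eta$ confines $\log\xi_{t,i}$ to an interval of length at most $3\eta$. Integrating this tail bound gives
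$$\mathbb E\log|y+z\xi_{t,i}|\ge\log|y|-1-\log(3\sqrt n)\qquad(y,z\in\mathbb R).$$
Applying this to the $dH$ variables in turn, we get
$$\mathbb E_\xi\log|f(\xi)|\ge\log|f(0)|-CdH\log n. \tag{16}$$

At $\xi=0$, the matrix $g_{0,H}$ is block triangular. Its diagonal blocks are $\Pi^{-1}$ and $\hat\Pi^T$, where $\Pi=A_{H-1}\cdots A_0$ and $\hat\Pi=\hat A_{H-1}\cdots\hat A_0$. Let $k+j\le n$. Combine a largest minor of order $n-k-j$ of the first block with a largest minor of order $k$ of the second. This selects, independently of $\xi$, a minor $f$ of order $n-j$ with
$$|f(0)|\ge4^{-n}\,\frac{\|\wedge^{k+j}\Pi\|}{|\det\Pi|}\,\|\wedge^k\hat\Pi\|. \tag{17}$$

As in Newman (1986), each $A_t$ multiplies the squared volume of a fixed $k$-frame by a product of independent variables $\tau^2\chi^2_{n-i+1}/n$, for $i=1,\dots,k$. The digamma bound $\psi(x)\ge\log x-1/x$ gives $\mathbb E\log\chi_l^2\ge\log l-2/l$. Hence, for every $k$,
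$$\mathbb E\log\|\wedge^k\Pi\|\ge H(L_k-1-\log n),$$
and likewise for $\hat\Pi$. Since $\|\wedge^{n-j}g_{0,H}\|\ge|f(\xi)|$, the bounds (16) and (17) yield
$$\Lambda_{n-j}\ge L_k+L_{k+j}-D-Cd\log n. \tag{18}$$

### E.4 Conclusion

Assume $\zeta\le\frac14$. Choose $k=n-\lfloor n/\bar\tau^2\rfloor$, so that $L_k=L_*$, and choose $j=\lceil n\zeta/\bar\tau^2\rceil$. Because $n\zeta/\bar\tau^2=d\log(n)/\zeta\ge1$, we have
$$\frac{\bar\tau^2j}n\le2\zeta\le\frac12,\qquad \frac{d\log n}j\le\zeta,\qquad k+j\le n.$$
For $1\le i\le j$,
$$L_{k+i}-L_{k+i-1}\ge\log\frac\tau{\bar\tau}+\frac12\log\Big(1-\frac{\bar\tau^2i}n\Big)\ge\log\frac\tau{\bar\tau}-2\zeta .$$
Combining (13), (15) and (18) gives
$$\gamma\le\frac{L_k-L_{k+j}+Cd\log n}{j}\le\log\frac{\bar\tau}\tau+(C+2)\zeta .$$
This is (11), and Theorem 4 follows. ∎
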